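# Not All Rankings Are Preserved: Sharp Population Recall Bounds for Bimodal Contrastive Learning with Individualized Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much retrieval accuracy can be lost when each image and each text has its own temperature in the two-way contrastive loss. With one shared temperature, scores that minimize the population loss attain the Bayes recall $R^*$. We show that this fails for the robust objective optimized by iSogCLR (Qiu et al., 2023). First, for arbitrary temperatures on finite data spaces, we bound the two-way recall $R$ of any score whose excess population loss is small. Then we prove that the bound is sharp as the excess vanishes. It is approached by global minimizers of the robust objective over unit-norm encoders, for large KL radius $\rho$, temperature floor $\tau_0\le 1/(2\rho)$ and dimension $d\ge40\rho$. In the worst case, $R=(2+o(1))(R^*)^2$ as $R^*\to0$, and Recall@2 can fall from nearly $1$ to nearly $1/2$. A shared temperature is almost Bayes optimal on the same distributions. At $\rho=6$, $\tau_0=0.005$ and $d=256$, we give an explicit distribution on which individualization lowers Recall@1 from about 40% to below 30.2%. Finally, ranking by the average of the two softmax models restores the Bayes recall as the excess vanishes.

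## 1. Introduction

Bimodal contrastive learning (CL) trains an image encoder and a text encoder whose inner products are then used for retrieval (Radford et al., 2021). This practice has a simple justification. With one temperature $\tau$, the population loss is minimized by $\tau$ times the pointwise mutual information. That score ranks candidates optimally in both directions (Oord et al., 2018; Oko et al., 2025; Li et al., 2026).

Qiu et al. (2023) give every anchor its own temperature. Their *robust global contrastive objective (RGCO)* obtains these temperatures as multipliers of KL constraints in distributionally robust optimization (DRO). They give a stationarity analysis of their algorithm iSogCLR and report better Recall@$k$ than CLIP. We ask how far such a guarantee could be strengthened: *if RGCO is minimized globally, with unlimited data and expressive encoders, what recall is assured?*

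A temperature does not change the order of an anchor's candidates, so individualization appears harmless. In the two-way loss, however, each score enters two softmax distributions at two different temperatures. Optimality only forces the *average* of these two models to match the data, whereas retrieval uses one model at a time. We show that, locally, the data can be split between the two models in any way that respects the marginals. This lets us compute the worst case exactly.

Our contributions are the following.

- For arbitrary temperatures, we bound the recall in terms of the Bayes recall and the excess population loss. A finer bound holds for Recall@1 under uniform marginals (Theorem 1). A corrected score loses at most the square root of the normalized excess (Theorem 2).
- We show that both bounds are sharp at vanishing excess, for the temperatures that RGCO itself learns (Theorem 3 and Corollary 1). This holds for all sufficiently large $\rho$, with $\tau_0\le1/(2\rho)$ and $d\ge40\rho$. It remains true when the temperatures are confined to $[\tau_0,(1+\epsilon)\tau_0]$.
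- We construct a distribution with a gap of almost ten points of Recall@1 at hyper-parameters used by Qiu et al. (Theorem 4).

## 2. Related Work

**Optimizing $\tau$ in CL.** RGCO rests on the dual form of KL-constrained DRO (Qi et al., 2022). TempNet predicts the temperatures with a network (Qiu et al., 2024), and MM-TS derives them from a clustering of the data (Sheludzko et al., 2026). FastCLIP includes a version of RGCO with one learned temperature (Wei et al., 2024), which serves as our baseline. Theorems 1 and 2 do not depend on how the per-anchor temperatures are chosen.

**Consistency of CL.** Oko et al. (2025) express the excess of the limiting CLIP loss as a sum of two conditional KL divergences. The closest work is that of Li et al. (2026). For a fixed shared temperature, they prove consistency for an AUC-type retrieval criterion, with regret at most $\sqrt{2(\mathcal L-\mathcal L^*)/\tau}$. Theorem 2 is a recall analogue for individualized temperatures and uses the standard route through Pinsker's inequality. Theorem 3 shows that no such bound holds for the uncorrected score. We know of no earlier inconsistency result or sharp recall bound for this objective.

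**Averaging Two Softmax Models.** Per-point bandwidths chosen by an entropy condition go back to SNE (Hinton & Roweis, 2002). Van Assel et al. (2023) treat them as Lagrange multipliers. The averaging in our corrected score is the symmetrization used by t-SNE (van der Maaten & Hinton, 2008). Dual-softmax scoring (Cheng et al., 2021) also uses the opposite retrieval direction, but multiplicatively.

**Graph Lifts.** Our construction borrows two classical ideas. One is Kolmogorov's cycle criterion for reversible chains (Kelly, 1979). The other is the unrolling of cycles by a voltage-graph covering (Gross & Tucker, 1977).

## 3. Preliminaries

Let $P$ be a distribution on a finite set $\mathcal X\times\mathcal Y$ of image-text pairs, with positive marginals $\mu$ and $\nu$. An *anchor* $v$ is an image or a text. It has a temperature $\tau_v\ge\tau_0>0$, and $P_v$ denotes the conditional law of its partner. For a score matrix $S$, put

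$$Z_x=\sum_y\nu_ye^{S_{xy}/\tau_x},\qquad Z_y=\sum_x\mu_xe^{S_{xy}/\tau_y}.$$

The population form of the bimodal RGCO with radius $\rho>0$ is

$$F(S,\tau)=\sum_x\mu_x\tau_x(\log Z_x+\rho)+\sum_y\nu_y\tau_y(\log Z_y+\rho)-2\sum_{x,y}P_{xy}S_{xy}.\tag{1}$$

Qiu et al. index temperatures by training pairs. The positive score enters their loss additively, so an optimal temperature depends only on the anchor, as in (1).

An *RGCO minimizer in dimension $d$* is a global minimizer of (1) over all temperatures and all scores $S_{xy}=E_I(x)^\top E_T(y)$. Here $E_I$ and $E_T$ are arbitrary maps into the unit sphere of $\mathbb R^d$. A *shared-temperature minimizer* is defined in the same way, with one common temperature that is either learned or fixed at $\tau_0$. Minimizers exist because the encoders range over a compact set and $F$ is coercive in $\tau$.

We measure suboptimality by the normalized *excess*

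$$\mathcal E(S,\tau)=\frac1{\tau_0}\Big(F(S,\tau)-\inf_{\tilde S\in\mathbb R^{\mathcal X\times\mathcal Y}}F(\tilde S,\tau)\Big).$$

Each anchor has a softmax distribution,

$$q_x(y)=\frac{\nu_ye^{S_{xy}/\tau_x}}{Z_x},\qquad q_y(x)=\frac{\mu_xe^{S_{xy}/\tau_y}}{Z_y}.$$

These give two joint models and their average:

$$Q_{xy}=\mu_xq_x(y),\qquad Q'_{xy}=\nu_yq_y(x),\qquad M=\tfrac12(Q+Q').$$

A *text-retrieval rule* with budget $\alpha\in(0,1]$ is a matrix $A\in[0,1]^{\mathcal X\times\mathcal Y}$ with $\sum_y\nu_yA_{xy}=\alpha$ for every $x$. Its recall is $P(A)=\sum_{x,y}P_{xy}A_{xy}$. The rule $\hat A$ of a score $S$ fills each row's budget in decreasing order of $S_{xy}$, with ties ordered arbitrarily. Hence $\hat A$ maximizes $Q(A)$. Image-retrieval rules are defined symmetrically, and the rule $\hat A'$ of $S$ maximizes $Q'(A')$. We write

$$\mathrm{TR}=P(\hat A),\qquad \mathrm{IR}=P(\hat A'),\qquad R=\tfrac12(\mathrm{TR}+\mathrm{IR}).$$

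A star denotes the Bayes value, that is, the maximum over all rules. For uniform marginals on $[n]\times[n]$ and $\alpha=k/n$, these quantities are Recall@$k$: the probability that the partner is among the top $k$ of the $n$ candidates.

Logarithms are natural. We write $H$ for entropy, $H_2$ for binary entropy and $J$ for an all-ones matrix. We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## 4. Recall Guarantees for Individualized Temperatures

### 4.1 Formulations

We first identify what the two-way loss fits.

**Lemma 1.** *For all $S$ and $\tau$, we have $2\,\mathrm{KL}(P\|M)\le\mathcal E$. In particular, $\mathrm{TV}(P,M)\le\sqrt{\mathcal E}/2$.*

*Proof.* Let $U$ be any matrix. Replacing $S$ by $S+\tau_0U$ changes $\tau_x\log Z_x$ by

$$\tau_x\log\mathbb E_{q_x}e^{(\tau_0/\tau_x)U}\le\tau_0\log\mathbb E_{q_x}e^{U},$$

where we used Jensen's inequality and $\tau_0/\tau_x\le1$. The same holds for texts. Concavity of the logarithm then gives

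$$F(S+\tau_0U,\tau)-F(S,\tau)\le2\tau_0\big(\log\mathbb E_Me^U-\mathbb E_PU\big).$$

Take $U_{xy}=\log((P_{xy}+\zeta)/M_{xy})$ and let $\zeta\downarrow0$. ∎

Our guarantees use two concave, nondecreasing functions. The first is

$$\Phi(r)=\begin{cases}r+\sqrt{r/2},&0\le r\le1/8,\\ 2r+1/8,&1/8\le r\le3/8,\\ \min\{r+1/2,\,1\},&r\ge3/8.\end{cases}$$

The second, $\Phi_1$, equals $1$ for $r\ge1$. On $[0,1]$ it interpolates linearly between the points

$$(0,0),\qquad\Big(\frac1{2D^2},\ \frac1{2D^2}+\frac1{2D}\Big)\ \ (D=2,3,\dots),\qquad\Big(\frac12,\frac34\Big),\qquad(1,1).$$

**Theorem 1.** *Let $P$, $S$ and $\tau\ge\tau_0$ be arbitrary, and put $\Delta=\sqrt{\mathcal E}/2$.*

*(a) For every budget, $R^*\le\Phi(R+\Delta)+\Delta$.*

*(b) For Recall@1 with uniform marginals on $[n]\times[n]$, $R^*\le\Phi_1(R+\Delta)+\Delta$.*

**Remark:** At zero excess, the regret $R^*-R$ is at most $\min\{1/2,\sqrt{R/2}\}$. For Recall@1 it is at most $1/4$, and the error $1-R$ is at most twice the Bayes error. The proof is in Appendix A.

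Lemma 1 also tells us how to remove the loss without retraining.

**Theorem 2.** *For every $P$, $S$, $\tau\ge\tau_0$ and budget, ranking by*

$$S^{\mathrm{avg}}_{xy}=\frac{e^{S_{xy}/\tau_x}}{Z_x}+\frac{e^{S_{xy}/\tau_y}}{Z_y}$$

*gives recall within $\sqrt{\mathcal E(S,\tau)}$ of the Bayes recall in each direction.*

*Proof.* Since $S^{\mathrm{avg}}_{xy}=2M_{xy}/(\mu_x\nu_y)$, its rules maximize recall under $M$. Their regret under $P$ is therefore at most $2\,\mathrm{TV}(P,M)$. ∎

The correction needs a temperature and a normalizer for each query and each candidate.

### 4.2 An Intuitive Explanation

At zero excess, $Q+Q'=2P$. Both models then have marginals $\mu$ and $\nu$, so $Q-Q'$ is a circulation on the bipartite image-text graph.

**With a shared temperature**, $Q_{xy}/Q'_{xy}=Z_y/Z_x$. Flow always moves toward the larger normalizer and cannot close a cycle. The circulation vanishes, and $Q=Q'=P$.

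**With individualized temperatures**, the direction of flow also depends on the score. Flow can enter a hot anchor through a high-scoring pair and leave through low-scoring pairs. Such an anchor acts as a pump. We show next that a small fraction of slightly hotter anchors can sustain any prescribed local pattern of flow.

## 5. Matching Lower Bounds

A *template* consists of two doubly stochastic $b\times b$ matrices $B,B'$ and an integer $k\in[b]$. It also specifies $k$ largest entries in each row of $B$ and in each column of $B'$, with ties resolved as we please. These choices form a text-retrieval rule and an image-retrieval rule. The template's *nominal* values of $\mathrm{TR},\mathrm{IR},\mathrm{TR}^*,\mathrm{IR}^*$ are computed under the distribution $(B+B')/(2b)$.

No relation between $B$ and $B'$ is assumed. In particular, they need not come from a common score. Even so, RGCO reproduces every template.

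**Theorem 3.** *Fix a template and $\epsilon\in(0,1/4]$. For every sufficiently large $\bar\rho$, there is a distribution $P$ with uniform marginals on some $[n]\times[n]$ whose Bayes Recall@$k$ values are within $\epsilon$ of the nominal ones, and which has the following properties whenever*

$$\rho\in[\bar\rho,\ \bar\rho+1/\epsilon],\qquad 0<\tau_0\le\frac1{2\rho},\qquad d\ge40\rho.$$

*(a) Every RGCO minimizer in dimension $d$ has $\mathcal E\le\epsilon$, and its $\mathrm{TR}$ and $\mathrm{IR}$ are within $\epsilon$ of their nominal values. This remains true if the temperatures are capped at any $\tau_{\max}\ge(1+\epsilon)\tau_0$.*

*(b) Every shared-temperature minimizer in dimension $d$ is within $\epsilon$ of the Bayes recall in each direction.*

The proof is in Appendices B and C. The theorem reduces the search for worst cases to the choice of a template.

**Corollary 1.** *For every $r\in[0,1]$, there are templates whose nominal $(R,R^*)$ is arbitrarily close to $(r,\Phi(r))$. There are also templates with $k=1$ whose nominal $(R,R^*)$ is arbitrarily close to $(r,\Phi_1(r))$. Hence neither function in Theorem 1 can be replaced by a continuous function that is smaller at some point of $[0,1]$, even for RGCO minimizers.*

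*Proof.* In (i)–(iii) we take $B'=B^\top$ and use the same chosen sets in both directions. The conditional laws are then the rows of $(B+B^\top)/2$.

(i) Divide $[b]$ into groups of size $D\ge2k$, each with $k$ *centers* and $D-k$ *leaves*. A center's row is uniform on its group, and a leaf's row is uniform on $[b]$. Every column sums to $k/D+(D-k)/D=1$. Every row chooses $k$ leaves of its own group.

Put $\theta=k/D$ and let $b\to\infty$. A center's recall tends to $\theta/2$ and its Bayes recall to $\theta$. For a leaf the limits are $0$ and $\theta/2$. Centers form a fraction $\theta$ of the items, so

$$(R,R^*)\to(\theta^2/2,\ \theta^2/2+\theta/2).$$

These points are dense in the curved part of $\Phi$. For $k=1$ they are the vertices of $\Phi_1$ indexed by $D$.

(ii) Take three cyclically ordered groups, each with $k\ge3$ centers and $k$ leaves. A center's row is uniform on its group, and it chooses the $k$ leaves there. The $i$-th leaf puts mass $1/2$ on the $i$-th center of the next group and $1/2$ on the $i$-th leaf of the next group. It chooses these two items and $k-2$ leaves of its own group.

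Centers have recall $1/4$ and Bayes recall $1/4+(k-1)/(2k)$. Leaves have recall $1/2$ and Bayes recall $3/4+(k-3)/(4k)$. Thus $(R,R^*)\to(3/8,7/8)$ as $k\to\infty$.

(iii) For $b>k\ge2$, let $B$ be the cyclic shift $x\mapsto x+1$. Row $x$ chooses a $k$-set that contains $x+1$ and omits $x-1$. This gives $(1/2,1)$.

(iv) For $k=1$ and $b\ge2$, take $B=J/b$ and $B'=I$. Image $x$ chooses text $x+1$ modulo $b$. Then $\mathrm{TR}=1/(2b)$, while $\mathrm{TR}^*=\mathrm{IR}=\mathrm{IR}^*=1/2+1/(2b)$. For $b=2$ this gives $(1/2,3/4)$.

Finally, $B=B'=I$ gives $(1,1)$ for every $k$. Direct sums of templates with a common $k$ average the nominal values with arbitrary rational weights. This fills in all the line segments. ∎

**Remark:** Template (i) gives $R=(2+o(1))(R^*)^2$ as $R^*\to0$, already for Recall@1. Template (iii) halves a perfect Recall@2. Template (iv) with large $b$ shows that one direction alone can have Recall@1 near $0$ when its Bayes value is near $1/2$.

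## 6. An Example at Practical Hyper-parameters

The radius required by Theorem 3 can be very large. The next result uses the temperature floor, the embedding dimension and one of the radii from the bimodal experiments of Qiu et al. (2023).

**Theorem 4.** *Let $\rho=6$, $\tau_0=0.005$ and $d=256$. There is a distribution on $5848$ images and $5848$ texts, with uniform marginals, whose Recall@1 satisfies the following.*

- *The Bayes value is $R^*>0.399$.*
- *Every shared-temperature minimizer has $R\ge R^*-10^{-8}$.*
- *Every RGCO minimizer has $R<0.302$ and $\mathcal E\le7\cdot10^{-6}$.*

**Remark:** The construction is in Appendix D. By Theorem 2, rescoring any of these RGCO minimizers raises its recall above $0.396$.

## 7. Conclusion

With individualized temperatures, the two-way contrastive loss fits the average of its two softmax models, and each model separately can rank incorrectly. We determined the exact worst-case effect on recall at vanishing excess and showed that rescoring by the average removes it.

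These are worst-case population results for separate image and text encoders. They do not contradict the empirical gains reported for iSogCLR. Theorems 1 and 2 are informative only when the excess is small, which the norm or dimension constraint may prevent on other distributions. We have not determined the exact worst case at a fixed radius.

## A. Proof of the Recall Guarantees

Let $A,A'$ be Bayes rules, and put

$$r_M=\tfrac12\big(M(A)+M(A')\big),\qquad R_M=\tfrac12\big(M(\hat A)+M(\hat A')\big).$$

Lemma 1 gives $R^*\le r_M+\Delta$ and $R_M\le R+\Delta$. It therefore suffices to prove $r_M\le\Phi(R_M)$ in case (a) and $r_M\le\Phi_1(R_M)$ in case (b).

### A.1 General Budgets

Put $c=Q(\hat A)$ and $c'=Q'(\hat A')$. Then $c+c'\le4R_M$. Since $Q(A)\le c$ and $Q'(A')\le c'$,

$$4r_M\le c+c'+Q'(A)+Q(A').\tag{2}$$

To bound $Q'(A)$, define for each text $y$

$$w_y=\sum_xq_y(x)A_{xy},\qquad c_y=\sum_xq_y(x)\hat A'_{xy},\qquad \ell_y=\frac1\alpha\sum_x\mu_xA_{xy}.$$

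Their averages under $\nu$ are $Q'(A)$, $c'$ and $1$. The column $A_{\cdot y}/\max\{1,\ell_y\}$ uses budget at most $\alpha$, so $w_y\le\max\{1,\ell_y\}\,c_y$.

Fix $\lambda\ge1$. If $\ell_y\le1$, then $w_y\le\lambda c_y$. Otherwise,

$$w_y\le\min\{1,\ell_yc_y\}\le\sqrt{\ell_yc_y}\le\lambda c_y+\frac{\ell_y}{4\lambda}.$$

Averaging over $y$ gives $Q'(A)\le\psi(c')$, where

$$\psi(t)=\min\Big\{1,\ \inf_{\lambda\ge1}\Big(\lambda t+\frac1{4\lambda}\Big)\Big\}.$$

This function is concave and nondecreasing. It equals $\sqrt t$ for $t\le1/4$ and $\min\{1,t+1/4\}$ for $t\ge1/4$. By symmetry, $Q(A')\le\psi(c)$. Now (2) yields

$$r_M\le\min\{1,\ R_M+\tfrac12\psi(2R_M)\}=\Phi(R_M).\qquad∎$$

### A.2 Recall@1

For an anchor $v$, let $\hat w$ be its top-ranked candidate and $w^*$ its Bayes choice. Let $p_1\ge p_2$ be the two largest entries of $q_v$. Define

$$z_v=q_{w^*}(v),\qquad r_v=\tfrac12\big(q_v(w^*)+z_v\big),\qquad R_v=\tfrac12\big(p_1+q_{\hat w}(v)\big).$$

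The averages of $r_v$ and $R_v$ over the $2n$ anchors are $r_M$ and $R_M$.

For a function $g\ge0$, put $G_v=\sum_wg(q_v(w))$. The ordered pairs $(w^*,v)$ are distinct for distinct $v$, so

$$\sum_vg(z_v)\le\sum_vG_v.\tag{3}$$

We prove one linear inequality for each segment of $\Phi_1$.

**The segment between $D$ and $D+1$.** Put

$$\lambda=\frac{D(D+1)}{2D+1},\qquad t=\frac1{4D+2},\qquad g(z)=(z/2-t)_+.$$

Then $r_v-R_v\le z_v/2\le t+g(z_v)$.

Suppose that exactly $j\ge1$ entries of $q_v$ exceed $2t$, with total mass $s\le1$. Then $p_1\ge s/j$, and

$$G_v-\frac{\lambda p_1}2\le s\Big(\frac12-jt-\frac\lambda{2j}\Big)=-\frac{s\,(j-D)(j-D-1)}{2j(2D+1)}\le0.$$

Hence $G_v\le\lambda R_v$, which also holds when no entry exceeds $2t$. By (3), $r_M\le(1+\lambda)R_M+t$. This line passes through the vertices indexed by $D$ and $D+1$.

For the last two segments take $g(z)=\frac12(z-\frac12)_+$. Then $G_v=g(p_1)\le1/4$. For $z\in[0,1]$ we have $z/2-g(z)\le1/4$ and $z-g(z)\le3/4$. We also use $p_2\le\min\{p_1,1-p_1\}$.

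**The segment of slope $1$.** We claim that $r_v-R_v-g(z_v)+G_v\le1/4$. If $w^*=\hat w$, then $r_v=R_v$ and the claim is clear. Otherwise the left side is at most

$$\tfrac12(p_2-p_1)+\tfrac14+g(p_1)\le\tfrac14.$$

By (3), $r_M\le R_M+1/4$.

**The segment of slope $1/2$.** We claim that $2r_v-R_v-g(z_v)+G_v\le1$. If $w^*=\hat w$, the left side is at most $p_1/2+1/4+g(p_1)\le1$. Otherwise it is at most

$$p_2-\tfrac12p_1+g(p_1)+\tfrac34.$$

The first three terms sum to at most $p_1/2$ if $p_1\le1/2$, and to at most $3/4-p_1$ if $p_1\ge1/2$. In both cases the sum is at most $1/4$. By (3), $2r_M\le1+R_M$. ∎

## B. A Certificate for All Global Minimizers

Let $W,W'$ be doubly stochastic $n\times n$ matrices, and let $P=(W+W')/(2n)$. Write $W_v$ for row $v$ of $W$ if $v$ is an image, and for column $v$ of $W'$ if $v$ is a text. Put $K_v=\log n-H(W_v)$ and $\kappa_v=\tau_v/\tau_0$, and define

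$$\Gamma(S,\tau)=\frac1n\sum_v\Big[(\kappa_v-1)(\rho-K_v)+\kappa_v\,\mathrm{KL}(W_v\|q_v)\Big].$$

**Lemma 2.** *Suppose that $K_v\le\rho$ for all $2n$ anchors.*

*(a) If some feasible point has $\Gamma\le\delta$, then every RGCO minimizer satisfies $\mathcal E\le\delta$ and $\frac1n\sum_v\mathrm{KL}(W_v\|q_v)\le\delta$. The same holds under any temperature cap that this point respects.*

*(b) If some feasible encoders, with all temperatures equal to $\tau_0$, have $\frac1n\sum_v\mathrm{KL}(P_v\|q_v)\le\delta$, then every shared-temperature minimizer is within $\sqrt{2\delta}$ of the Bayes recall in each direction.*

*Proof.* Expanding the divergence gives

$$\tau_v\log Z_v=\mathbb E_{W_v}S-\tau_vK_v+\tau_v\,\mathrm{KL}(W_v\|q_v).$$

Substitute this into (1). The score terms cancel because $W+W'=2nP$, which leaves

$$F=\frac1n\sum_v\tau_v\big[\rho-K_v+\mathrm{KL}(W_v\|q_v)\big].\tag{4}$$

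Thus $F$ is a constant plus $\tau_0\Gamma$. Moreover, $\Gamma\ge\frac1n\sum_v\mathrm{KL}(W_v\|q_v)\ge0$ for every score matrix, feasible or not. A minimizer has $\Gamma\le\delta$, and (a) follows.

For (b), let $\mathcal I$ be the mutual information of $P$. Convexity of KL gives $\mathcal I\le\frac1{2n}\sum_vK_v\le\rho$. Identity (4) does not need the hypothesis on $K_v$, so we may apply it with both matrices equal to $nP$. For a shared temperature it reads

$$F=\tau\big[2(\rho-\mathcal I)+\mathrm{KL}(P\|Q)+\mathrm{KL}(P\|Q')\big].$$

The bracket is nonnegative and $\tau\ge\tau_0$. So at a minimizer the two divergences sum to at most $\delta$. Since $\hat A$ maximizes $Q(A)$, we get $\mathrm{TR}^*-\mathrm{TR}\le2\,\mathrm{TV}(P,Q)\le\sqrt{2\delta}$. The other direction is the same. ∎

We will also use the following observation. Suppose that $q_v$ is proportional to a vector that equals $W_v$ on the support of $W_v$ and has total mass $\xi_v$ elsewhere. Then

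$$\mathrm{KL}(W_v\|q_v)=\log(1+\xi_v)\le\xi_v.\tag{5}$$

## C. Proof of Theorem 3

We describe $W,W'$ as a bipartite graph. On an edge $uv$, vertex $u$ *gives* a positive share $W_u(v)$ and *receives* a positive share $W_v(u)$. Double stochasticity means that each vertex gives a total of $1$ and receives a total of $1$. We will find numbers $\kappa_v\ge1$ and $a_v$ such that

$$\kappa_u\log W_u(v)+a_u=\kappa_v\log W_v(u)+a_v\qquad\text{on every edge.}\tag{6}$$

The common value will be the score of the edge, in units of $\tau_0$ and up to a constant.

### C.1 Removing Ties

Replace the template by the direct sum of two copies of itself, and call the new size $b$. The nominal values do not change. Each column $y$ is now chosen by $t_y\le b/2$ rows. The matrix

$$V_{xy}=\frac1b\Big(\mathbf 1\{x\text{ chooses }y\}+1-\frac{t_y}b\Big)$$

is doubly stochastic. Its chosen entries are at least $3/(2b)$, and its other entries lie in $[1/(2b),1/b]$.

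Replace $B$ by $(1-\epsilon/4)B+(\epsilon/4)V$, and treat $B'$ symmetrically. The nominal values move by at most $\epsilon/4$. Put $\omega=\epsilon/(8b)$. All entries are now at least $\omega$. In each row of $B$ and each column of $B'$, the chosen entries exceed the others by at least $\omega$. Fix

$$\eta=\omega/4,\qquad L=\lceil8b/\epsilon\rceil,\qquad\delta=\epsilon\omega^2/32.$$

### C.2 Unrolling the Template

Let $E=[b]^2$, and put $\chi_e=\log(B_e/B'_e)$ for $e\in E$. Create an image $(x,z)$ and a text $(y,z)$ for all $x,y\in[b]$ and $z\in\{0,\dots,L-1\}^E$.

For $e=(x,y)$, join image $(x,z)$ to text $(y,z+\mathbf 1_e)$, with addition modulo $L$. The image gives $B_e$ and the text gives $B'_e$. This graph is doubly stochastic.

Assign $\kappa=1$ and $a=\sum_e\chi_ez_e$ to every vertex with coordinate $z$. Say that the edge above *wraps* if $z_e=L-1$. Equation (6) holds on every edge except the wrapping edges with $\chi_e\ne0$.

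Consider one exceptional edge. Let $u$ be the endpoint that gives the larger share $\beta$, and let $v$ give $\beta'<\beta$. Then

$$\log\beta+a_u-\log\beta'-a_v=L|\chi_e|.$$

Replace this edge by a path $u,v',u',v$. The new vertices $u'$ and $v'$ have the modalities of $u$ and $v$, respectively. The shares are as follows.

| Edge | Given by $u$ or $u'$ | Given by $v$ or $v'$ |
|---|---|---|
| $uv'$ | $\beta$ | $\beta'$ |
| $u'v'$ | $1-\beta$ | $1-\beta'$ |
| $u'v$ | $\beta$ | $\beta'$ |

The graph remains doubly stochastic. Call the vertices $u'$ *hot* and all others *cold*. Set $\kappa_{v'}=1$ and $a_{v'}=a_v+L|\chi_e|$. Now (6) holds on every edge between cold vertices.

Every cold vertex gives at least $\omega$ to some cold neighbor. For $v'$, that neighbor is $u$. An original vertex had an edge on which it gave at least as much as it received. That edge was either kept or replaced by a path with this vertex in the role of $u$.

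### C.3 Setting Temperatures and Entropies

We use parameters $h>0$ and $m\in\mathbb N$, chosen below in that order. Replace each vertex by $m$ copies, which inherit its $\kappa$ and $a$. Assign to each edge a doubly stochastic $m\times m$ matrix $T$. Join copies $j$ and $j'$ of its endpoints when $T_{jj'}>0$, and multiply both shares by $T_{jj'}$.

- On an edge between cold vertices, use $T=(1-\eta)I+\eta J/m$.
- On an edge $u'v'$, use $T=I$.
- On an edge $u'v$, use a circulant matrix with $m_e=\lceil e^{h/\beta}\rceil$ entries equal to $1/m_e$ in each row.

Double stochasticity is preserved, and so is (6) between cold vertices. At a hot vertex, (6) consists of the two equations

$$\kappa\log(1-\beta)+a=\log(1-\beta')+a_v+L|\chi_e|,\qquad \kappa\log\frac\beta{m_e}+a=\log\frac{\beta'}{m_e}+a_v.$$

For large $h$ they have a solution $(\kappa,a)$ with

$$\kappa=\frac{\log\big(m_e(1-\beta')/\beta'\big)+L|\chi_e|}{\log\big(m_e(1-\beta)/\beta\big)}>1.$$

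This ratio tends to $1$ as $h\to\infty$. Fix $h$ so large that every hot vertex has $\kappa\le1+\delta\epsilon/8$.

A hot vertex has entropy $H_2(\beta)+\beta\log m_e$, which lies in $[h,h+2\log2]$. A cold vertex has entropy at least $\omega\eta\log m$, by the chain rule and concavity of entropy. Fix $m\ge\max_em_e$ such that $\omega\eta\log m\ge h$.

Call the resulting graph a *block*. It has $n_0$ images and $n_0$ texts, with $h\le\log n_0$. It depends only on the template and $\epsilon$.

Let $W,W'$ consist of $N=\lfloor e^{\bar\rho+h}/n_0\rfloor$ disjoint blocks. Put $n=Nn_0$ and $P=(W+W')/(2n)$. For large $\bar\rho$,

$$\bar\rho-\log2\le\log n-h\le\bar\rho,\qquad N\le e^{\rho}.$$

Hence $K_v\le\rho$ for all anchors. Hot anchors satisfy $\rho-K_v\le1/\epsilon+3\log2\le2/\epsilon$. It follows that

$$\frac1n\sum_v(\kappa_v-1)(\rho-K_v)\le\frac\delta2.\tag{7}$$

### C.4 Unit-Norm Encoders

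Define an $n_0\times n_0$ matrix $\sigma$ on one block. On an edge, let it be the common value in (6). Elsewhere, let it be $-\Lambda$, for a constant $\Lambda>0$ fixed below.

Let $C$ exceed the Euclidean norm of every row of $\sigma$. There are unit vectors $\mathbf f_v\in\mathbb R^{n_0+1}$ with $\mathbf f_x^\top\mathbf f_y=\sigma_{xy}/C$. Indeed, use basis vectors for the texts, and pad the rows of $\sigma/C$ with one coordinate for the images.

Put $d_1=\lceil32\rho\rceil$. By Hoeffding's inequality, a uniform vector in $\{\pm d_1^{-1/2}\}^{d_1}$ has inner product above $1/4$ with a given unit vector with probability at most $e^{-d_1/32}\le1/N$. We can therefore choose unit vectors $\mathbf c_1,\dots,\mathbf c_N$ one at a time, with pairwise inner products at most $1/4$.

Encode vertex $v$ of block $i$ as

$$\big(\sqrt{1-C\tau_0}\,\mathbf c_i,\ \sqrt{C\tau_0}\,\mathbf f_v\big),$$

and give it temperature $\kappa_v\tau_0$. For large $\bar\rho$ we have $C\tau_0\le1/21$ and $d_1+n_0+1\le40\rho$, so this point is feasible.

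Subtract the constant $1-C\tau_0$ from all scores, which changes no softmax distribution. Scores within a block become $\tau_0\sigma_{xy}$. Scores across blocks become at most

$$-\tfrac34+\tfrac74C\tau_0\le-\tfrac23\le-\tfrac43\rho\tau_0.$$

By (6), the weight $\exp((S_{xy}/\tau_0-a_v)/\kappa_v)$ equals the share given by $v$ on each edge $xy$ at $v$. Since $\kappa_v\le5/4$ and $n\le e^{\rho+h}$, the remaining weights of $v$ total

$$\xi_v\le e^{|a_v|}\big(n_0e^{-4\Lambda/5}+e^{h-\rho/15}\big).$$

Choose $\Lambda$ large, and then $\bar\rho$ large, so that $\xi_v\le\delta/5$ for all $v$. By (5) and (7), this point has $\Gamma\le\delta$. Its temperatures are at most $(1+\epsilon)\tau_0$. Lemma 2(a) shows that every minimizer, with or without the cap, satisfies

$$\mathcal E\le\delta,\qquad\frac1n\sum_v\mathrm{KL}(W_v\|q_v)\le\delta.\tag{8}$$

For part (b), repeat the encoding with $\sigma_{xy}=\log(nP_{xy})$ on edges, $\kappa_v=1$ and $a_v=0$. These scores also depend only on the block. The same estimate gives $\frac1n\sum_v\mathrm{KL}(P_v\|q_v)\le\delta$. Since $\sqrt{2\delta}\le\epsilon$, Lemma 2(b) proves (b).

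### C.5 Computing the Recalls

Call an anchor *regular* if it is a copy of an original vertex of Section C.2 that has no wrapping edge. Every template index has the same number of regular anchors.

In each modality, at most a fraction $b/L$ of the original vertices have a wrapping edge. The added vertices number at most $b/L$ times the original ones. So at most a fraction $2b/L\le\epsilon/4$ of the anchors are irregular.

Let $v$ be a regular image with template index $x$. For each $y\in[b]$, it has exactly one neighbor of index $y$ with the same copy number in Section C.3. Identify these neighbors with $[b]$. Then

$$\mathrm{TV}(W_v,B_{x\cdot})\le\eta,\qquad\mathrm{TV}\big(P_v,\tfrac12(B+B')_{x\cdot}\big)\le\eta.$$

So the Bayes recall of $v$ is within $\eta$ of that of row $x$ in the template.

If $\mathrm{KL}(W_v\|q_v)<\omega^2/8$, Pinsker's inequality gives $\mathrm{TV}(q_v,B_{x\cdot})<\omega/2$. The top $k$ candidates of $v$ are then exactly the chosen set of row $x$, and its recall is within $\eta$ of that row's recall. By (8), this divergence condition fails for at most a fraction $8\delta/\omega^2=\epsilon/4$ of the images.

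The same reasoning applies to texts. Including the perturbation in Section C.1, each of the four recalls is within $3\epsilon/4+\eta\le\epsilon$ of its nominal value. ∎

## D. Details of the Explicit Example

**Distribution.** Index both modalities by triples $(t,j,i)$, where $t\in\{\text{hot},\text{cold}\}$, $j\in[172]$ is a group, and $i\in[17]$. Thus $n=5848$, with $2924$ items of each type. Items that differ only in $t$ are *partners*. Define $W$ by the table below, and let $W'=W^\top$.

| Row | Same type | Partner | Each of the other 16 opposite-type items in the group |
|---|---|---|---|
| hot | $\gamma$ on its own index | $(1-\gamma)/5$ | $(1-\gamma)/20$ |
| cold | $\gamma/2924$ on each cold item | $4(1-\gamma)/5$ | $(1-\gamma)/80$ |

The matrix is doubly stochastic. A hot row has entropy

$$H_2(\gamma)+(1-\gamma)\big(H_2(1/5)+\tfrac45\log16\big).$$

This exceeds $2.675$ at $\gamma=0.2$ and is below $2.673$ at $\gamma=0.202$. Since $\log n-6\in(2.673,2.675)$, we can fix $\gamma\in(0.2,0.202)$ so that hot anchors have $K_v=6$.

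The entropy of a cold row exceeds that of a hot row by

$$\gamma\log2924-\tfrac35(1-\gamma)\log16>0.$$

So Lemma 2 applies to $P=(W+W^\top)/(2n)$.

The nonzero entries of $nP$ are:

- $(1-\gamma)/2$ on partners;
- $(1-\gamma)/32$ on other hot-cold pairs in a group;
- $\gamma$ on the hot diagonal;
- $\gamma/2924$ on cold-cold pairs.

Hence $R^*=(1-\gamma)/2>0.399$.

**Encoders.** Let $s=0.47$, and consider parameters $\sigma_p,\sigma_h\in[0,5]$ and $\sigma_c\in[-6,0]$. Let $\mathbf c_j$ run over the $172$ signed basis vectors of $\mathbb R^{86}$, and put

$$\mathbf w_{ji}=\big(\sqrt s\,\mathbf c_j,\ \sqrt{\tau_0\sigma_p}\,\mathbf e_i\big)\in\mathbb R^{103}.$$

There are $2964$ vectors $(\pm\mathbf e_a\pm\mathbf e_{a'})/\sqrt2$ with $a<a'$ in $\mathbb R^{39}$. Each has inner product $1/2$ with $148$ others and inner product at most $0$ with the rest. Choose $2924$ distinct vectors $\mathbf f_{ji}$ among them. Use the encodings

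$$\begin{aligned}
\text{hot image: }&(\mathbf w_{ji},\ 0,\ \sqrt{s+\tau_0\sigma_h}\,\mathbf f_{ji},\ 0),&\quad\text{cold image: }&(0,\ \mathbf w_{ji},\ 0,\ \sqrt{s+\tau_0\sigma_c}),\\
\text{hot text: }&(0,\ \mathbf w_{ji},\ \sqrt{s+\tau_0\sigma_h}\,\mathbf f_{ji},\ 0),&\quad\text{cold text: }&(\mathbf w_{ji},\ 0,\ 0,\ \sqrt{s+\tau_0\sigma_c}).
\end{aligned}$$

All squared norms are at most $0.99$. One padding coordinate for each modality makes them unit vectors in dimension $248\le256$.

On the four kinds of pairs listed above, $(S_{xy}-s)/\tau_0$ equals $\sigma_p$, $0$, $\sigma_h$ and $\sigma_c$, in that order. Off the support of $P$, all scores are at most $0.025$, with at most $148$ exceptions for each hot anchor. The exceptional scores are at most $0.2475$.

**Individualized temperatures.** Put $\lambda=\gamma/(1-\gamma)$ and take

$$\sigma_p=\log64,\qquad\sigma_h=3\log(20\lambda),\qquad\sigma_c=\log(80\lambda/2924).$$

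These lie in the allowed ranges. Give hot anchors temperature $3\tau_0$ and cold anchors temperature $\tau_0$. Multiply the weights $e^{(S_{xy}-s)/\tau_v}$ by $(1-\gamma)/20$ for hot anchors and by $(1-\gamma)/80$ for cold ones. They then equal $W_v$ on its support. The remaining masses satisfy

$$\xi_{\rm hot}\le0.04\big(148e^{-14.8}+5848e^{-29}\big)<2.3\cdot10^{-6},\qquad\xi_{\rm cold}\le0.01\cdot5848\,e^{-89}.$$

The first term of $\Gamma$ vanishes, because hot anchors have $K_v=\rho$ and cold anchors have $\kappa_v=1$. By (5),

$$\Gamma\le3\xi_{\rm hot}+\xi_{\rm cold}<7\cdot10^{-6}.$$

So Lemma 2(a) applies to every RGCO minimizer with $\delta=7\cdot10^{-6}$.

In a hot row of $W$, the diagonal entry exceeds all others by more than $0.04$. By Pinsker's inequality, a hot anchor ranks its own index first unless $\mathrm{KL}(W_v\|q_v)\ge8\cdot10^{-4}$. This exception occurs for at most $0.00875\,n$ of the $n$ hot anchors.

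A hot anchor that ranks its own index first has recall $\gamma$. Every anchor has recall at most $(1-\gamma)/2<\gamma+0.2$. Therefore

$$R\le\frac{1+\gamma}4+\frac{0.00875\cdot0.2}{2}<0.302.$$

**Shared temperature.** Take instead

$$\sigma_p=\log16,\qquad\sigma_h=\log(32\lambda),\qquad\sigma_c=\log(32\lambda/2924),$$

which also lie in the allowed ranges. Set every temperature to $\tau_0$. After multiplication by $(1-\gamma)/32$, the weights equal $P_v$ on its support. The remaining mass is at most $(5848/32)\,e^{-44.5}<10^{-17}$. Lemma 2(b) with $\delta=2\cdot10^{-17}$ gives $R\ge R^*-10^{-8}$. ∎
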